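# Strang splitting estimators without discretization bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strang splitting estimator for a stochastic differential equation with additive noise depends on how the drift is divided into a linear and a nonlinear part. We show that this freedom suffices to remove the discretization bias completely. For every sufficiently small fixed time step $h$, we construct a smooth, bounded adaptive splitting for which the maximizer of the Strang pseudo-likelihood is consistent and asymptotically normal. The splitting depends on neither the true parameter nor the sample size. If $h\to0$, however slowly, and the observation horizon grows, the estimator is efficient. The construction requires an explicit positivity condition, which is also necessary apart from a borderline case. Among smooth, dissipative, elliptic models, the condition holds whenever the diffusion matrix is known, and for every polynomial drift in dimension at least two. It covers the double-well and FitzHugh–Nagumo models. We also exhibit a scalar model in which every admissible splitting is inconsistent.

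## 1 Introduction

The transition density of a nonlinear stochastic differential equation (SDE) is rarely explicit, so parameters are usually estimated from the likelihood of an approximating scheme. With $n$ observations at a fixed spacing $h$, such an estimator typically converges to the wrong value. Its asymptotic theory therefore requires $h$ to vanish fast enough. Higher-order Gaussian contrasts need $nh^k\to0$ for some $k$ (Kessler, 1997; Uchida and Yoshida, 2012). Nguyen (2026) shows that the corresponding condition for density expansions of fixed order cannot in general be weakened.

Pilipovic et al. (2024) introduced the Strang splitting estimator, which composes an Ornstein–Uhlenbeck step with the flow of the remaining nonlinear drift. They proved its efficiency when $nh\to\infty$ and $nh^2\to0$. Splitting estimators have since been extended to second-order equations and to multiplicative noise (Pilipovic et al., 2025, 2026; Fang et al., 2026), again with $h\to0$.

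The linear part can be chosen freely, and afresh at each observation. Jensen, Cornelius and Ditlevsen (2026) asked what an optimal choice is and how to find it. For scalar models, they computed the $h^3$ errors in the mean and variance of one Strang step. Their simulations show that the choice matters greatly and that the best of their candidates depends on the model. They also found that minimizing either local error does not give the best estimator.

We determine how much the choice of splitting can achieve. It cannot make the transition law exact. Splitting integrators face a second-order barrier (Alamo and Sanz-Serna, 2018), and we shall see that part of the $h^3$ error is the same for all splittings. Nevertheless, a suitable splitting removes the asymptotic bias of the *estimator* exactly, at a fixed positive $h$ and for all parameter values at once.

Consistency at fixed $h$ is available by other means: compensating an approximate score (Bibby and Sørensen, 1995), indirect inference (Gouriéroux et al., 1993), or simulating the true likelihood (Beskos et al., 2009). Like the first two, our construction uses expectations under the model. It uses them only to select the linear part, so the estimator remains the maximizer of a Strang pseudo-likelihood.

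In Section 3 we expand the mean of the pseudo-score in any dimension. Expansions of this kind go back at least to Aït-Sahalia and Mykland (2004). Section 4 contains the main result, Theorem 4.1, its converse, and the verification of its hypothesis for several model classes. Proofs are collected in Section 6.

## 2 Strang splitting estimator

### 2.1 Problem setup

Consider
$$dX_t=F_\beta(X_t)\,dt+\Sigma_\sigma\,dW_t,\qquad X_t\in\mathbb R^d, \tag{2.1}$$
with parameter $\theta=(\beta,\sigma)\in\Theta=\Theta_\beta\times\Theta_\sigma\subset\mathbb R^p\times\mathbb R^q$. The set $\Theta$ is compact and convex with nonempty interior, and one of $p,q$ may be zero. Write $C=\Sigma_\sigma\Sigma_\sigma^\top$. The letters $K,c$ denote positive constants that may change from line to line. Throughout, the following assumptions hold uniformly on a neighbourhood of $\Theta$.

- **A1.** $F$ is smooth in $(x,\beta)$, and $F$ and each of its derivatives grow at most polynomially in $x$.
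- **A2.** $(x-y)\cdot(F(x)-F(y))\le K|x-y|^2$.
- **A3.** $x\cdot F(x)\le K-c|x|^2$.
- **A4.** $\Sigma_\sigma$ is smooth in $\sigma$ and $C$ is positive definite.
- **A5.** The maps $\beta\mapsto F_\beta$ and $\sigma\mapsto C$ are injective and have injective derivatives.

The process then has a unique invariant law $\pi_\theta$. We observe the stationary process at $t_k=kh$, $k=0,\dots,n$. The true parameter $\theta_0$ is an interior point of $\Theta$.

We write $\operatorname{sym}M=(M+M^\top)/2$ and $M:M'=\operatorname{Tr}(M^\top M')$. The generator is $\mathcal L=F\cdot\nabla+\frac12C:\nabla^2$. Put $R_n=\operatorname{diag}(\sqrt{nh}\,I_p,\sqrt n\,I_q)$ and
$$\mathcal I=\operatorname{diag}\Big(\pi_\theta\big(\partial_\beta F^\top C^{-1}\partial_\beta F\big),\ \big[\tfrac12\operatorname{Tr}(C^{-1}\partial_{\sigma_i}C\,C^{-1}\partial_{\sigma_j}C)\big]_{ij}\Big).$$
This is the information matrix in the local asymptotic normality theorem that Gobet (2002) proved for Lipschitz drifts. As in Pilipovic et al. (2024), an estimator is called efficient if $R_n(\hat\theta_n-\theta_0)\to\mathcal N(0,\mathcal I^{-1})$ in law.

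### 2.2 The splitting scheme and the pseudo-likelihood

We describe the splitting used for a step from $x$ by $s=(\nu,M)\in\mathbb R^d\times\mathbb R^{d\times d}$. Its nonlinear part is
$$N(y)=F(y)-F(x)-DF(x)(y-x)+\nu+M(y-x).$$
Thus $N(x)=\nu$ and $DN(x)=M$. The linear part $F-N$ is affine with matrix $A=DF(x)-M$, and every affine map arises from exactly one $s$. When $A$ is invertible, it has the usual form $A(y-b)$. The choice $s=0$ is the local Strang linearization of Jensen et al. (2026).

Let $f_t$ and $\mu_t$ be the flows of $N$ and $F-N$. One Strang step from $x$ is
$$f_{h/2}\big(\mu_h(f_{h/2}(x))+\xi_h\big),\qquad \xi_h\sim\mathcal N(0,\Omega_h),\quad \Omega_h=\int_0^he^{At}Ce^{A^\top t}dt .$$
Up to the constant $-\frac d2\log(2\pi h)$, its log-density at $y$ is
$$\lambda_h(x,y;\theta,s)=-\tfrac12\log\det(\Omega_h/h)-\tfrac12z^\top\Omega_h^{-1}z+\log\det Df_{-h/2}(y),$$
where $z=f_{-h/2}(y)-\mu_h(f_{h/2}(x))$.

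A *splitting rule* is a map $s_h(x,\theta)$ that is measurable in $x$ and smooth in $\theta$. A family $(s_h)$ is *admissible* if $s_h$ and each of its $\theta$-derivatives grow at most polynomially in $x$, uniformly in $h$ and $\theta$.

For superlinear drifts, $f_{-h/2}$ need not be defined everywhere. In the double-well model, $f_{h/2}$ has bounded range, so at fixed $h$ some observation eventually falls outside it. We therefore trim extreme observations. Fix a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals one on the unit ball, and put $\chi_h(x,y)=\chi(h^\delta x)\chi(h^\delta y)$. Here $\delta>0$ is small in terms of the growth exponents of $F$ and the rule, as specified in Section 6.2. The proportion of affected observations is smaller than every power of $h$. If $DF$ and the rule are bounded, all results also hold with $\chi\equiv1$.

The Strang estimator $\hat\theta_n$ is any measurable maximizer over $\Theta$ of
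$$\ell_n(\theta)=\sum_{k=1}^n(\chi_h\lambda_h)\big(X_{t_{k-1}},X_{t_k};\theta,s_h(X_{t_{k-1}},\theta)\big). \tag{2.2}$$

## 3 Moments of the pseudo-score

For functions of $(x,y,\theta,s)$, the symbol $O(h^r)$ means that the function and each of its derivatives are bounded by $Kh^r(1+|x|+|y|)^K$ for small $h$. The constant may depend on the derivative, and $s$ ranges over a given region $|s|\le K_0(1+|x|)^{\kappa_0}$. For a function $\phi(x,y)$, put
$$P_h\phi(x)=\mathbb E_\theta[\phi(x,X_h)\mid X_0=x].$$
Differential operators in space act on $y$, and the result is evaluated at $y=x$.

**Lemma 3.1.** For every $r$,
$$\chi_h\lambda_h=\sum_{j=0}^{r}h^{j-1}u_j+O(h^r),$$
where each $u_j$ is a polynomial in $s$ computed from finitely many derivatives of $F$. Moreover,
$$u_0=-\tfrac12(y-x)^\top C^{-1}(y-x),\qquad u_1=-\tfrac12\log\det C+\tfrac12(y-x)^\top C^{-1}\big(F(x)+F(y)\big),$$
$$u_2\big|_{y=x}=-\tfrac12F^\top C^{-1}F-\tfrac12\operatorname{div}F .$$

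Define $\Gamma_h=\operatorname{diag}(h^3I_p,h^2I_q)$ and
$$\mathcal E=\tfrac1{24}\big[\,2\mathcal L-N\cdot\nabla,\ [\mathcal L,N\cdot\nabla]\,\big],\qquad G(x,\theta,s)=\big(\mathcal E\,\partial_\beta u_1,\ \mathcal E\,\partial_\sigma u_0\big)\in\mathbb R^{p+q}.$$
The function $G$ is invariant under linear changes of the state variable. To compute it at a given $\theta$, we may therefore assume that $C=I$ there.

**Theorem 3.2.**

(i) With $s$ held fixed, $P_h(\chi_h\partial_\theta\lambda_h)=-\Gamma_h\big(G+O(h)\big)$.

(ii) There is a function $\Lambda(x,\theta,s)$, polynomial in $s$, such that
$$P_h\big(\chi_h\lambda_h(\cdot\,;\theta,s)-\chi_h\lambda_h(\cdot\,;\theta,0)\big)=h^4\Lambda+O(h^5).$$
The polynomial $t\mapsto\Lambda(x,\theta,(0,tI))$ has degree four and leading coefficient $-d/144$. The expansions in (i) and (ii) continue to every order.

(iii) Let $C=I$ and $a\in\mathbb R^{p+q}$. Let $g$ and $\dot C$ be the derivatives of $F$ and $C$ in the parameter direction $a$. Put $Z=\operatorname{sym}Dg+\dot C$, $J=DF$, $S=\operatorname{sym}M$ and $Y=\mathcal LN-JN$. Then
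$$a\cdot G=g\cdot B+\tfrac12Z:\Delta V+\tfrac1{24}\sum_{i,j,l}\partial_{jl}F_i\,(\partial_{jl}g_i+2\partial_{il}g_j), \tag{3.1}$$
where
$$24B=2\mathcal LY-(DY)\nu-(2J-M)Y-S:\nabla^2F,$$
$$12\Delta V=\operatorname{sym}\big(4\mathcal LJ-3(\nu\cdot\nabla)J+2MJ-2JM-4JS+2MS\big). \tag{3.2}$$
In particular, $24\,a\cdot G$ has degree at most two in $s$, with quadratic part
$$\mathcal Q(\nu,M)=g\cdot\big(M^2F+(JM-2MJ)\nu+D^2F[\nu,\nu]\big)+2Z:(MS). \tag{3.3}$$

For $d=1$ and $C=1$, the last term of (3.1) is $F''g''/8$, and
$$\begin{aligned}24B={}&FM^2-F'M\nu+F''\nu^2+\big(2F'^2-3FF''-\tfrac32F'''\big)\nu-\big(2FF'+\tfrac32F''\big)M\\&+2F^2F''+2FF'''+\tfrac12F'''',\\ 12\Delta V={}&2M^2-4F'M-3F''\nu+4\mathcal LF'.\end{aligned}\tag{3.4}$$
These are the two error functions of Jensen et al. (2026, Theorem 3.2), written in the coordinates $(\nu,M)$. The last term of (3.1) comes from the error in the third moment, which no splitting changes. Making $B$ and $\Delta V$ vanish is therefore not the right aim: on average, they must compensate for this term.

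## 4 Optimal Strang splitting

We call a rule *exact* at step $h$ if $\mathbb E_\theta[\partial_\theta\ell_n(\theta)]=0$ for every $\theta\in\Theta$. The derivative includes the dependence of the rule on $\theta$. The existence of exact rules is governed by
$$\mathcal S_\theta(a)=\int\sup_s\,a\cdot G(x,\theta,s)\ \pi_\theta(dx)\in(-\infty,\infty].$$
By Theorem 3.2, the integrand is the supremum of an explicit quadratic polynomial. Our main result is the following.

**Theorem 4.1.** Assume **A1–A5** and
$$\mathcal S_\theta(a)>0\qquad\text{for all }\theta\in\Theta\text{ and }a\ne0. \tag{4.1}$$
There are $h_0>0$ and an admissible family $(s_h)_{h\le h_0}$ with the properties below. The rules are smooth in $(x,\theta)$, bounded uniformly in $h$, and zero for $x$ outside a fixed compact set.

(i) The rule $s_h$ is exact for every $h\le h_0$.

(ii) For every interior $\theta_0$, there are positive definite matrices $\mathcal V_h=\mathcal I^{-1}+O(\sqrt h)$ such that
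$$\mathcal V_{h}^{-1/2}R_n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I)$$
along every sequence $h=h_n\in(0,h_0]$ with $nh\to\infty$. In particular, $\hat\theta_n$ is $\sqrt n$-consistent at each fixed $h\le h_0$, and efficient whenever $h\to0$ and $nh\to\infty$.

(iii) For every integer $r\ge3$, there is also an admissible family whose estimator is efficient when $nh\to\infty$ and $nh^{2r}\to0$. It is computed without the transition law, from $\pi_\theta$-averages of explicit functions and the $\theta$-derivatives of these averages.

Condition (4.1) is necessary up to the borderline case of equality.

**Theorem 4.2.** Let $(s_h)$ be admissible, and suppose that
$$\liminf_{h\to0}\big|\pi_{\theta_0}G\big(\cdot,\theta_0,s_h(\cdot,\theta_0)\big)\big|>0. \tag{4.2}$$
Then there is $c>0$ such that, for every sufficiently small fixed $h$,
$$\mathbb P_{\theta_0}\big(|\hat\theta_n-\theta_0|\ge ch^2\big)\to1 .$$
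If $\mathcal S_{\theta_0}(a)<0$ for some $a$, then every admissible family satisfies (4.2).

The proof of Theorem 4.1 has two main steps. First, (4.1) provides finitely many splittings whose leading biases surround the origin. Alternating between them on thin slabs of the state space realizes mixtures of these biases by a single rule. This device comes from the elimination of randomization in decision theory (Dvoretzky et al., 1951) and from convex integration (Gromov, 1986).

Second, the mixture must be tuned at every $\theta$. The pseudo-score contains $\partial_\theta s_h$, so exactness is a singularly perturbed system of partial differential equations for the rule. We remove the derivatives of the unknown by imposing one more equation, which prescribes the expected pseudo-loglikelihood itself. That equation can be solved independently of the others because $\Lambda$ has a quartic term and $G$ does not. What remains is a system of $p+q+1$ equations in $p+q+1$ real unknowns for each $\theta$.

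### 4.1 Model classes

Say that a vector field $g$ *vanishes at infinity* if $\int_{|x-x_0|\le1}|g(x)|\,dx\to0$ as $|x_0|\to\infty$. A *drift direction* is a field $g=a\cdot\partial_\beta F$ with $a\in\mathbb R^p\setminus\{0\}$.

**Theorem 4.3.** Under **A1–A5**, condition (4.1) holds in each of the following cases.

(a) The diffusion matrix is known ($q=0$), or the drift is known ($p=0$).

(b) $d\ge2$ and, at every $\theta$, no drift direction vanishes at infinity. This includes every family of polynomial drifts of bounded degree.

(c) At every $\theta$, each drift direction $g$ satisfies $g(x)^\top C^{-1}D^2F(x)[\nu,\nu]>0$ for some $x$ and $\nu$.

### 4.2 A potential model: the double-well model

Let $F(x)=(x-x^3-\alpha)/\varepsilon$, with $(\varepsilon,\alpha,\sigma)$ unknown and $\varepsilon,\sigma>0$. A drift direction has the form $g=c_1(x-x^3)+c_2\not\equiv0$. The product $gF''=-6xg/\varepsilon$ changes sign at $0$ if $c_2\neq0$, and at $1$ otherwise. By Theorem 4.3(c), exact rules exist on every compact parameter box.

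Compare this with the fixed point linearization recommended by Jensen et al. (2026) for $|\alpha|<2/(3\sqrt3)$. If $x^*=x^*(x)$ is the fixed point assigned to $x$, then
$$\varepsilon\nu=-x^3+3x^{*2}x-2x^{*3},\qquad \varepsilon M=3(x^{*2}-x^2).$$
Since $\pi_\theta(\mathcal LF')=0$, rescaling (3.4) shows that the $\sigma$-component of $\pi_\theta G$ is a nonzero multiple of $\pi_\theta(2M^2-4F'M-3F''\nu)$. The integrand does not depend on $\sigma$ and equals $-36x^4/\varepsilon^2$ plus terms of at most quadratic growth. The invariant density is proportional to $\exp(2\sigma^{-2}\int_0^xF)$, so the integral is analytic in $\sigma$ and tends to $-\infty$ as $\sigma\to\infty$. Thus, for given $(\varepsilon,\alpha)$, Theorem 4.2 shows that this scheme is inconsistent at small fixed $h$, except possibly at isolated values of $\sigma$.

### 4.3 A slow–fast excitable system: the FitzHugh–Nagumo model

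Let
$$F(x)=\big((x_1-x_1^3-x_2+\alpha_1)/\varepsilon,\ \gamma x_1-x_2+\alpha_2\big),\qquad \Sigma=\operatorname{diag}(\sigma_1,\sigma_2),$$
with $\varepsilon,\sigma_1,\sigma_2>0$. The symmetric part of $DF$ is bounded above, which gives **A2**. In $x\cdot F$, the terms $-x_1^4/\varepsilon-x_2^2$ absorb all others, which gives **A3**. The remaining assumptions are immediate. By Theorem 4.3(b), one rule estimates all six parameters consistently at a fixed small step. The parameter box may contain both the excitable and the oscillatory regime.

### 4.4 A model with no exact splitting

**Proposition 4.4.** There is a scalar model satisfying **A1–A5**, with $p=q=1$ and a strongly convex potential at $\theta_0$, such that $\mathcal S_{\theta_0}(a)<0$ for some $a$.

In this model, every admissible family is inconsistent at all small fixed $h$.

## 5 Conclusion

Under (4.1), the choice of splitting alone gives the Strang estimator zero asymptotic bias at a fixed step and the efficient variance as the step vanishes. The quantity to control is the stationary mean of the pseudo-score. It has only $p+q$ components, so it can be cancelled even when the error in the transition law cannot.

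The result has limits. The threshold $h_0$ is not quantified, and we claim no uniformity in a time scale parameter such as $\varepsilon$. The exact rule is defined by expectations under the model, which in general must be evaluated numerically, although they do not involve the data. The oscillating family of Lemma 6.2 is chosen for its generality, and any simpler family satisfying (6.3) would serve equally well. Hypoelliptic models and the borderline case of (4.1) remain open.

## 6 Proofs

### 6.1 Preliminaries

Let $\mathcal P$ be the space of smooth functions that, together with all their derivatives, have polynomial growth. A subset of $\mathcal P$ is *bounded* if each derivative has a common polynomial bound on it.

**Lemma 6.1.** The following hold uniformly in $\theta$.

(i) If $\phi=O(1)$, then $P_h\phi=\sum_{j<r}\frac{h^j}{j!}\mathcal L^j\phi+O(h^r)$.

(ii) The law $\pi_\theta$ has full support and all moments. If $\phi$ is measurable and $|\phi|\le V=(1+|x|^2)^k$, then $|P_t\phi-\pi_\theta\phi|\le Ke^{-ct}V$. Consequently, for $h\le1$,
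$$\operatorname{Var}\Big(\frac1n\sum_{j=0}^{n-1}\phi(X_{t_j})\Big)\le\frac K{nh}. \tag{6.1}$$

(iii) For $\phi\in\mathcal P$, the map $\theta\mapsto\pi_\theta\phi$ is smooth. Each derivative is bounded uniformly over bounded sets of $\phi$.

*Proof.* (i) By Itô's formula, the remainder is $\int_0^h\frac{(h-t)^{r-1}}{(r-1)!}P_t\mathcal L^r\phi\,dt$. The derivatives of $X_t$ in $(x,\theta)$ solve linear equations whose propagator is bounded by $e^{Kt}$, by **A2**. Their forcing terms are polynomially bounded in $X$, $W$ and derivatives of lower order. By induction, their moments grow polynomially in $x$, so we may differentiate the remainder under the expectation.

(ii) By **A3**, $\mathcal LV\le K-cV$, and so $P_1V\le e^{-c}V+K$. On any ball, the time-one transition density dominates the Dirichlet heat kernel of a larger ball. It therefore has a positive lower bound there, uniformly in $\theta$. Harris' theorem states that such a drift inequality, with minorization on sublevel sets of $V$, gives geometric convergence in the $V$-weighted supremum norm, with constants depending only on these data (Hairer and Mattingly, 2011). Summing covariances gives (6.1).

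(iii) The function $\mathcal R_\theta\phi=\int_0^\infty(P_t\phi-\pi_\theta\phi)\,dt$ has polynomial growth and solves $\mathcal L_\theta\mathcal R_\theta\phi=\pi_\theta\phi-\phi$. Interior elliptic estimates on balls of radius $(1+|x|)^{-K}$ show that $\mathcal R_\theta$ preserves bounded subsets of $\mathcal P$, uniformly in $\theta$. We have
$$\pi_{\theta'}-\pi_\theta=\pi_{\theta'}(\mathcal L_{\theta'}-\mathcal L_\theta)\mathcal R_\theta,\qquad \mathcal R_{\theta'}-\mathcal R_\theta=\mathcal R_{\theta'}(\mathcal L_{\theta'}-\mathcal L_\theta)\mathcal R_\theta-(\pi_{\theta'}-\pi_\theta)\mathcal R_\theta .$$
These identities first give Lipschitz continuity in $\theta$. They then give $\partial\pi=\pi(\partial\mathcal L)\mathcal R$ and $\partial\mathcal R=\mathcal R(\partial\mathcal L)\mathcal R-(\partial\pi)\mathcal R$. Induction completes the proof. ∎

### 6.2 The expansions

*Proof of Lemma 3.1.* Choose $\kappa\ge1$ such that $|N|+|DN|+|A|\le K(1+|x|+|y|)^\kappa$ on the unit balls around $x$ and $y$. Take $\delta\le1/(2\kappa)$. On the support of $\chi_h$, this bound is at most $Kh^{-1/2}$.

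For small $h$ and $|t|\le h$, the flows $f_t(x)$ and $f_t(y)$ therefore exist and stay in those balls. The matrices $Df_t$, $e^{At}$ and $C^{-1}\Omega_t/t$ are within $K\sqrt h$ of the identity. Hence $t\lambda_t$ is smooth up to $t=0$. The variational equations and Gronwall's inequality bound all its derivatives in $(t,x,y,\theta,s)$ polynomially.

Taylor's formula in $t$ gives the expansion on the support of $\chi_h$. The function $1-\chi_h$ has bounded derivatives and vanishes unless $|x|+|y|\ge h^{-\delta}$, so it is $O(h^r)$ for every $r$. Thus the expansion holds everywhere. If $DF$ and $s$ are bounded, the same estimates hold globally without a cutoff.

The formulas for the coefficients follow from $A(y-x)=(F-N)(y)-(F-N)(x)$ and
$$z=y-x-\tfrac h2\big(N(x)+N(y)\big)-h(F-N)(x)+O(h^2),$$
$$\Omega_h/h=C+\tfrac h2(AC+CA^\top)+O(h^2),\qquad \log\det Df_{-h/2}(y)=-\tfrac h2\operatorname{div}N(y)+O(h^2).\qquad∎$$

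*Proof of Theorem 3.2.* On $|x|\ge h^{-\delta}$, every function in $\mathcal P$ is $O(h^r)$ for all $r$. We may thus restrict $x$ to the support of $\chi(h^\delta\cdot)$, where $h|A|\le1$.

Let $Q_h$ denote expectation under one Strang step. It is the product $e^{h\mathcal L_2/2}e^{h\mathcal L_1}e^{h\mathcal L_2/2}$, where $\mathcal L_2=N\cdot\nabla$ and $\mathcal L_1=\mathcal L-\mathcal L_2$. The field $N$ is one-sided Lipschitz with constant $K+|A|$. Each factor therefore has a Taylor expansion with remainder as in Lemma 6.1(i).

By the symmetric Baker–Campbell–Hausdorff formula (see Blanes et al., 2024), the series for $Q_h$ and $P_h$ first differ at order $h^3$, by
$$\tfrac1{12}[\mathcal L_1,[\mathcal L_1,\mathcal L_2]]-\tfrac1{24}[\mathcal L_2,[\mathcal L_2,\mathcal L_1]]=\mathcal E.$$
So $(Q_h-P_h)\phi=h^3\mathcal E\phi+O(h^4)$ whenever $\phi=O(1)$.

Let $\partial$ be a derivative in $\theta$ or $s$. Since $\lambda_h$ is the log-density of $Q_h$ up to a constant, $Q_h(\chi_h\partial\lambda_h)=\partial(Q_h\chi_h)=O(h^r)$ for every $r$. Hence
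$$P_h(\chi_h\partial\lambda_h)=-(Q_h-P_h)(\chi_h\partial\lambda_h)+O(h^r). \tag{6.2}$$
By Lemma 3.1,
$$\chi_h\partial_\sigma\lambda_h=h^{-1}\partial_\sigma u_0+O(1),\quad \chi_h\partial_\beta\lambda_h=\partial_\beta u_1+O(h),\quad \chi_h\partial_s\lambda_h=h\,\partial_su_2+O(h^2).$$
Inserting these in (6.2) gives (i) and $P_h(\chi_h\partial_s\lambda_h)=-h^4\mathcal E\partial_su_2+O(h^5)$. Integrating from $0$ to $s$ gives the expansion in (ii). Lemmas 3.1 and 6.1(i) give expansions of every order.

For (iii), write $S=\operatorname{sym}DN$ as a function of $y$. Then $[\mathcal L,N\cdot\nabla]=Y\cdot\nabla+S:\nabla^2$, and a second commutator gives
$$\begin{aligned}24\mathcal E={}&\big((2\mathcal L-N\cdot\nabla)Y-D(2F-N)Y-S:\nabla^2F\big)\cdot\nabla\\&+\big(2DY-2D(2F-N)S+(2\mathcal L-N\cdot\nabla)S\big):\nabla^2+2\sum_{i,j,l}\partial_{jl}F_i\,\partial_{ijl}.\end{aligned}$$
At $y=x$,
$$Y=MF+\tfrac12\textstyle\sum_l\partial_{ll}F-J\nu,\qquad DY=\mathcal LJ+MJ-JM-(\nu\cdot\nabla)J.$$
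The first two terms of $\mathcal E$ are therefore $B\cdot\nabla+\frac12\Delta V:\nabla^2$. Now $a\cdot G$ is $\mathcal E$ applied to
$$\tfrac12(y-x)\cdot\big(g(x)+g(y)\big)+\tfrac12(y-x)^\top\dot C(y-x).$$
At $y=x$, this function has gradient $g$, Hessian $Z$ and third derivatives $\frac12(\partial_{jl}g_i+\partial_{il}g_j+\partial_{ij}g_l)$. This proves (3.1). Since $Y$ is affine in $s$, (3.3) follows.

It remains to find the quartic term in (ii). Let $s=(0,tI)$ and $C=I$. The determinant terms contribute to $u_2$ with degree at most one in $t$. The other contribution is homogeneous of degree two in the pair of fields $(F-N,N)$, so its $t^2$ coefficient can be computed with $F=0$. The Strang step is then $\mathcal N(x,t^{-1}\sinh(th)I)$, and the coefficient is $|y-x|^2/12$. The $t^2$ coefficient of $\mathcal E$ at $y=x$ is $\frac1{24}F\cdot\nabla+\frac1{12}\sum_l\partial_{ll}$. Thus $\partial_t\Lambda=-\mathcal E\partial_tu_2$ is cubic with leading coefficient $-d/36$. ∎

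### 6.3 Construction of exact rules

**Lemma 6.2.** Assume (4.1). There are $\varrho>0$, a smooth function $\Lambda_*(\theta)$, and a smooth map $s(x,\theta,v)$ with the following properties. The map $s$ is defined for $v\in\mathbb R^{p+q+1}$ with $|v|\le\varrho$, and vanishes for $x$ outside a compact set. The map
$$T(\theta,v)=\pi_\theta\big[(G,\Lambda)(\cdot,\theta,s(\cdot,\theta,v))\big]-\big(0,\Lambda_*(\theta)\big)$$
satisfies
$$|T(\theta,0)|\le\varrho/8,\qquad\|\partial_vT(\theta,v)-I\|\le1/4 . \tag{6.3}$$

*Proof.* **Step 1: finitely many splittings.** Fix $\theta$ and a unit vector $a$. Write the supremum in $\mathcal S_\theta(a)$ as an increasing limit of maxima over finite sets containing $0$. Monotone convergence gives a finitely valued field $s(x)$ with $a\cdot\pi_\theta G(\cdot,\theta,s(\cdot))>0$. By dominated convergence, we may replace it by a smooth, compactly supported field.

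The inequality persists for nearby $(\theta,a)$. By compactness, there are fields $s_1,\dots,s_l$ whose averages
$$(\bar G_j,\bar\Lambda_j)(\theta)=\pi_\theta\big[(G,\Lambda)(\cdot,\theta,s_j(\cdot))\big]$$
satisfy $\max_ja\cdot\bar G_j(\theta)>0$ for all $a\neq0$ and all $\theta$ in a neighbourhood of $\Theta$. Thus $0$ is interior to the convex hull of the $\bar G_j(\theta)$. We add to the list the five fields $(0,i\zeta(x)I)$, $i=0,\dots,4$, where $\zeta\not\equiv0$ is a smooth bump function.

**Step 2: weights.** The function $a\mapsto\log\sum_je^{a\cdot\bar G_j}$ is coercive and has a positive definite Hessian. Its minimizer $a(\theta)$ is therefore smooth. The probability weights $w_j^0\propto e^{a(\theta)\cdot\bar G_j}$ are positive and satisfy $\sum_jw_j^0\bar G_j=0$. Put $\Lambda_*=\sum_jw_j^0\bar\Lambda_j$.

Consider the linear map $w\mapsto\sum_jw_j(\bar G_j,\bar\Lambda_j)$ on $\{\sum_jw_j=0\}$. Its first $p+q$ components are onto, because the $\bar G_j$ affinely span $\mathbb R^{p+q}$. Place the weights $(1,-4,6,-4,1)$ on the five added fields. This fourth difference annihilates $G$, which has degree at most two. By Theorem 3.2(ii), its image is $(0,-\frac d6\pi_\theta(\zeta^4))\ne0$.

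The map is thus onto $\mathbb R^{p+q+1}$, and its Moore–Penrose right inverse is smooth in $\theta$. For small $\varrho$, we obtain smooth probability weights $w_j(\theta,v)\ge w_*>0$ with
$$\sum_jw_j(\theta,v)(\bar G_j,\bar\Lambda_j)=(0,\Lambda_*)+v,\qquad |v|\le\varrho. \tag{6.4}$$

**Step 3: a loop.** Let $\Upsilon:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $\tau_j=\sum_{i<j}w_i$ and $s_0=s_l$. For $0<\epsilon<w_*$, define
$$\gamma(t;x,\theta,v)=s_l(x)+\sum_{j=1}^l\Upsilon\Big(\frac{t-\tau_j}\epsilon\Big)\big(s_j(x)-s_{j-1}(x)\big),\qquad0\le t\le1 .$$
This extends to a smooth periodic function of $t$. For any continuous $\phi$,
$$\int_0^1\phi(\gamma)\,dt=\sum_jw_j\phi(s_j)+\epsilon\sum_j\int_0^1\big\{\phi\big(s_{j-1}+\Upsilon(t)(s_j-s_{j-1})\big)-\phi(s_j)\big\}dt .$$
The last sum does not depend on $v$. By (6.4),
$$\pi_\theta\Big[\int_0^1(G,\Lambda)(\cdot,\theta,\gamma)\,dt\Big]-(0,\Lambda_*)=v+\epsilon\,b(\theta),$$
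with $b$ bounded and independent of $\epsilon$. Fix $\epsilon$ so that $\epsilon|b|\le\varrho/16$.

**Step 4: oscillation.** Set $s(x,\theta,v)=\gamma(\omega x_1;x,\theta,v)$. Suppose that $\phi(x,t)$ is smooth, compactly supported in $x$, and periodic with mean zero in $t$. Let $\Phi$ be its periodic second antiderivative in $t$ with mean zero. The identity $\pi_\theta(\mathcal L[\Phi(x,\omega x_1)])=0$ gives
$$\tfrac12C_{11}\,\omega^2\,\big|\pi_\theta[\phi(x,\omega x_1)]\big|\le K\omega,\qquad \omega\ge1.$$
Apply this to $(G,\Lambda)(x,\theta,\gamma)$ minus its $t$-average, and to the $v$-derivatives of that difference. It follows that $T$ is within $K/\omega$ of $v+\epsilon b(\theta)$, in $C^1$ with respect to $v$ and uniformly in $\theta$. A large fixed $\omega$ gives (6.3). ∎

*Proof of Theorem 4.1(i).* Fix the family of Lemma 6.2, which does not depend on $h$. Define
$$\mathcal K_h(\theta',\theta,v)=\mathbb E_{\theta'}\big[(\chi_h\lambda_h)(X_0,X_h;\theta,s(X_0,\theta,v))\big],\qquad \Psi_h(\theta,v)=\partial_\theta\mathcal K_h(\theta',\theta,v)\big|_{\theta'=\theta},$$
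$$U_h(\theta,v)=h^{-4}\Big(\mathcal K_h(\theta,\theta,v)-\mathbb E_\theta\big[(\chi_h\lambda_h)(X_0,X_h;\theta,0)\big]\Big).$$
For a rule of the form $s(x,\theta,v(\theta))$, the chain rule gives
$$n^{-1}\mathbb E_\theta[\partial_\theta\ell_n(\theta)]=\Psi_h+h^4(\partial_\theta v)^\top\partial_vU_h . \tag{6.5}$$

Theorem 3.2 and Lemma 6.1(iii) give
$$\Psi_h=-\Gamma_h\big(\pi_\theta G+O(h)\big),\qquad U_h=\pi_\theta\Lambda+O(h).$$
Here the part of $\Psi_h$ containing $\partial_\theta s$ is $O(h^4)$, by Theorem 3.2(ii). Both expansions hold with all derivatives in $(\theta,v)$ and continue to every order. Therefore
$$T_h=\Big(-\Gamma_h^{-1}\big\{\Psi_h+h^4(\partial_\theta\Lambda_*-\partial_\theta U_h)\big\},\ \ U_h-\Lambda_*\Big) \tag{6.6}$$
equals $T+O(h)$, with all derivatives. In (6.6), $\partial_\theta U_h$ is taken at fixed $v$, so no derivative of the unknown $v(\theta)$ appears.

By (6.3), for small $h$ the map $v\mapsto v-T_h(\theta,v)$ is a $\frac12$-contraction from $\{|v|\le\varrho\}$ into $\{|v|\le3\varrho/4\}$. Thus $T_h(\theta,\cdot)$ has a unique zero $v_h(\theta)$. By the implicit function theorem, $v_h$ is smooth, with each derivative bounded uniformly in $h$.

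The last component of $T_h=0$ says that $U_h(\theta,v_h(\theta))=\Lambda_*(\theta)$ for all $\theta$. Differentiating this identity yields
$$(\partial_\theta v_h)^\top\partial_vU_h=\partial_\theta\Lambda_*-\partial_\theta U_h .$$
The other components of $T_h=0$ now say exactly that (6.5) vanishes. Hence $s_h(x,\theta)=s(x,\theta,v_h(\theta))$ is exact, and it has the stated regularity. ∎

### 6.4 Asymptotics of the estimator

**Lemma 6.3.** For every admissible family, there is $h_0>0$, independent of $\theta_0$, with the following property. The limit in Theorem 4.1(ii) holds along every sequence $h\le h_0$ with $nh\to\infty$ and
$$R_n^{-1}\mathbb E_{\theta_0}[\partial_\theta\ell_n(\theta_0)]\to0. \tag{6.7}$$

*Proof.* All expectations are under $\theta_0$. Write $F_0,C_0,\pi_0$ for the true quantities and $m_h(x,y;\theta)$ for the summand in (2.2). We use no derivatives of the rule in $x$.

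**Step 1: uniform approximation.** Lemmas 3.1 and 6.1(i) give, with all $\theta$-derivatives,
$$P_hm_h=\mathcal M_0(\sigma)+h\,\tilde m(x,\theta)+O(h^2),\qquad \mathcal M_0=-\tfrac12\log\det C-\tfrac12\operatorname{Tr}(C^{-1}C_0). \tag{6.8}$$
Up to a term independent of $\beta$,
$$\tilde m=F_0^\top C^{-1}F+\tfrac12\operatorname{Tr}(C^{-1}DF\,C_0)-\tfrac12F^\top C^{-1}F-\tfrac12\operatorname{div}F .$$
So $\mathcal M_1=\pi_0\tilde m$ satisfies
$$\mathcal M_1(\beta,\sigma_0)-\mathcal M_1(\beta_0,\sigma_0)=-\tfrac12\pi_0\big[(F-F_0)^\top C_0^{-1}(F-F_0)\big]. \tag{6.9}$$

Every $L^r$ norm of $X_h-X_0$ is $O(\sqrt h)$. By Lemma 3.1, each $\theta$-derivative of $m_h(X_0,X_h;\theta)$ therefore has bounded $L^r$ norms. These norms are $O(\sqrt h)$ if at least one derivative is in $\beta$.

Split each summand into a martingale difference and its conditional mean. The latter is a constant plus $O(h)$, by (6.8). By (6.1), each centred derivative of $\ell_n/n$ has $L^2$ norm at most $Kn^{-1/2}$. The bound improves to $K(h/n)^{1/2}$ if a $\beta$-derivative is present. Sobolev's inequality on $\Theta$ gives the same bounds for the suprema over $\theta$. Thus, in $C^2(\Theta)$,
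$$\frac{\ell_n}n=\mathcal M_0+O(h)+O_{\mathbb P}(n^{-1/2}),\qquad\frac{\partial_\beta\ell_n}{nh}=\partial_\beta\mathcal M_1+O(h)+O_{\mathbb P}\big((nh)^{-1/2}\big). \tag{6.10}$$
The $O(h)$ terms are deterministic and uniform in $\theta_0$.

**Step 2: localization.** By **A5**, $\mathcal M_0$ has its unique maximum at $\sigma_0$, and (6.9) is negative for $\beta\ne\beta_0$. By continuity and compactness, these maxima are well separated uniformly in $\theta_0\in\Theta$.

The first part of (6.10) localizes $\hat\sigma_n$. To localize $\hat\beta_n$, integrate the second part from $\beta_0$ to $\hat\beta_n$ and use $\ell_n(\hat\beta_n,\hat\sigma_n)\ge\ell_n(\beta_0,\hat\sigma_n)$. For every $\epsilon>0$, we obtain an $h_0$, independent of $\theta_0$, for which $\mathbb P(|\hat\theta_n-\theta_0|\le\epsilon)\to1$.

Let $\mathcal H_h(\theta)$ be the expectation of $-R_n^{-1}\partial_\theta^2\ell_n(\theta)R_n^{-1}$. By Step 1, this random matrix equals $\mathcal H_h(\theta)+o_{\mathbb P}(1)$ uniformly in $\theta$. By (6.8) and (6.9), $\mathcal H_h$ is Lipschitz uniformly in $h$, and $\mathcal H_h(\theta_0)=\mathcal I+O(\sqrt h)$. The matrix $\mathcal I$ is uniformly positive definite by **A5**. We may thus choose $\epsilon$ and $h_0$ so that $\mathcal H_h\ge cI$ on the $\epsilon$-ball around $\theta_0$ in $\Theta$.

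**Step 3: the pseudo-score.** Put $\psi_h=\operatorname{diag}(h^{-1/2}I_p,I_q)\,\partial_\theta m_h(\cdot\,;\theta_0)$. Theorem 3.2 and admissibility give $\bar\psi_h:=P_h\psi_h=O(h^2)$. By Lemma 6.1(ii),
$$\phi_h=\sum_{k\ge0}P_{kh}(\bar\psi_h-\pi_0\bar\psi_h)$$
is bounded by $Kh(1+|x|)^K$. The variables
$$\zeta_k=\psi_h(X_{t_{k-1}},X_{t_k})-\pi_0\bar\psi_h+\phi_h(X_{t_k})-\phi_h(X_{t_{k-1}})$$
are martingale differences with uniformly bounded fourth moments. By (6.7),
$$R_n^{-1}\partial_\theta\ell_n(\theta_0)=n^{-1/2}\sum_k\zeta_k+o_{\mathbb P}(1).$$
By (6.1), the average of their conditional covariances is $\mathcal W_h+o_{\mathbb P}(1)$, where $\mathcal W_h=\mathbb E[\zeta_1\zeta_1^\top]$.

Let $\xi=h^{-1/2}\Sigma W_h$. Up to $O(\sqrt h)$ in $L^2$, the components of $\zeta_1$ are
$$\partial_\beta F(X_0)^\top C^{-1}\xi\qquad\text{and}\qquad\tfrac12\big(\xi^\top C^{-1}\partial_{\sigma_i}C\,C^{-1}\xi-\operatorname{Tr}(C^{-1}\partial_{\sigma_i}C)\big),$$
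evaluated at $\theta_0$. Hence $\mathcal W_h=\mathcal I+O(\sqrt h)$, which is uniformly positive definite after decreasing $h_0$. The fourth-moment bound gives the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now yields
$$\mathcal W_h^{-1/2}R_n^{-1}\partial_\theta\ell_n(\theta_0)\xrightarrow{d}\mathcal N(0,I).$$

**Step 4: conclusion.** Taylor's formula, Steps 2 and 3, and $\ell_n(\hat\theta_n)\ge\ell_n(\theta_0)$ give $R_n(\hat\theta_n-\theta_0)=O_{\mathbb P}(1)$. So $\hat\theta_n$ is consistent, and it is an interior critical point with probability tending to one. Expanding the pseudo-score gives
$$R_n(\hat\theta_n-\theta_0)=\mathcal H_h(\theta_0)^{-1}R_n^{-1}\partial_\theta\ell_n(\theta_0)+o_{\mathbb P}(1).$$
Take $\mathcal V_h=\mathcal H_h(\theta_0)^{-1}\mathcal W_h\mathcal H_h(\theta_0)^{-1}$. ∎

*Proof of Theorem 4.1(ii) and (iii).* For an exact rule, the left side of (6.7) is zero. This proves (ii).

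For (iii), replace $T_h$ in (6.6) by its expansion up to degree $r-3$ in $h$. By Lemmas 3.1 and 6.1(i), the coefficients are of the stated kind. The same contraction argument gives a smooth zero, which differs from $v_h$ by $O(h^{r-2})$ in $C^1(\Theta)$. For the resulting admissible family, (6.5) equals $\Gamma_hO(h^{r-2})$. The left side of (6.7) is then $O(\sqrt n\,h^r)$, and Lemma 6.3 applies. ∎

*Proof of Theorem 4.2.* Put $\Phi_h(\theta)=\operatorname{diag}(h^{-1}I_p,I_q)\,\mathbb E_{\theta_0}[\partial_\theta m_h(X_0,X_h;\theta)]$. By (6.8), $\Phi_h$ is Lipschitz uniformly in $h$. By Theorem 3.2,
$$\Phi_h(\theta_0)=-h^2\big(\pi_{\theta_0}G+O(h)\big).$$
Under (4.2), $\Phi_h$ therefore has no zero in a closed ball of radius $ch^2$ around $\theta_0$. For small $h$, this ball is interior to $\Theta$. At fixed $h$, Step 1 above shows that $\partial_\theta\ell_n/n$ converges uniformly to its mean. With probability tending to one, the ball thus contains no maximizer. The last assertion follows from $a\cdot\pi_{\theta_0}G\le\mathcal S_{\theta_0}(a)$. ∎

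### 6.5 The model classes

*Proof of Theorem 4.3.* Fix $\theta$ and $a\ne0$, and change coordinates so that $C=I$. We use two consequences of **A3** that hold in any linear coordinates. First, $|F(x)|\to\infty$ as $|x|\to\infty$. Second, the flow of $F$ eventually maps every bounded set into one fixed ball. Suppose, for a contradiction, that $\mathcal S_\theta(a)\le0$.

**Case $g\equiv0$.** Then $Z=\dot C$ is constant, and nonzero by **A5**. At $s=0$, (3.1) and (3.2) give $a\cdot G=\frac16\mathcal L(Z:J)$, which has $\pi_\theta$-mean zero. So $s=0$ maximizes $a\cdot G$ for $\pi_\theta$-almost every $x$. The term linear in $M$ must vanish at these points, and hence everywhere. By (3.2), this means
$$(J-J^\top)Z=2ZJ .$$

Let $\Pi$ be the orthogonal projection onto the range of $Z$. Multiplying on the right by $I-\Pi$ gives $\Pi J(I-\Pi)=0$. Multiplying by the pseudoinverse of $Z$ and taking traces gives $\operatorname{Tr}(\Pi J)=0$. Thus $\Pi F$ depends only on $\Pi x$, and it is a divergence-free field on the range of $\Pi$. Its flow preserves volume. It is also the projection of the flow of $F$, so it maps arbitrarily large balls into a fixed ball. This is impossible, and the case $p=0$ is settled.

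**Case $g\not\equiv0$.** If the form (3.3) took a positive value at some $x$, the supremum defining $\mathcal S_\theta(a)$ would be infinite on an open set. So $\mathcal Q\le0$ everywhere. Taking $M=0$ contradicts (c).

Now take $\nu=0$ and $M=ee^\top$ with $|e|=1$. This gives
$$(g\cdot e)(F\cdot e)+2e^\top Ze\le0. \tag{6.11}$$
If $d=1$ and $\dot C=0$, then (6.11) says that $g\exp(\frac12\int_0^xF)$ is nonincreasing. This function tends to zero at both ends by **A1** and **A3**. So $g\equiv0$, which settles (a) for $d=1$.

Let $d\ge2$. Taking $M=ee'^\top$ with a unit vector $e'\perp e$ gives $e^\top Ze\le0$. Taking $M=e_ie_j^\top-e_je_i^\top$ and summing over $i<j$ gives $g\cdot F\ge0$. Where $g$ and $F$ are nonzero, let $e$ bisect the angle between them. Then
$$(g\cdot e)(F\cdot e)=\tfrac12\big(|g||F|+g\cdot F\big)\ge\tfrac12|g||F| .$$
Since $Z$ is negative semidefinite, (6.11) gives, at every point,
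$$|g||F|\le-4\operatorname{Tr}Z=-4\operatorname{div}g-4\operatorname{Tr}\dot C .$$
Integration by parts against either of the two exponentially decaying weights $w$ below yields
$$\int|g||F|\,w\le4\int|g||\nabla w|+4|\operatorname{Tr}\dot C|\int w . \tag{6.12}$$

With $w=e^{-|x-x_0|}$, we obtain $\int|g|(|F|-4)w\le K$ uniformly in $x_0$. Since $|F|\to\infty$, the field $g$ vanishes at infinity, contradicting (b). A nonzero polynomial does not vanish at infinity: translation preserves its top coefficients, and all norms on polynomials of bounded degree are equivalent.

Finally, let $\dot C=0$. Choose a ball $\mathbb B$ outside which $|F|\ge5$, and put $w=e^{-\operatorname{dist}(x,\mathbb B)}$. Then (6.12) gives $g=0$ outside $\mathbb B$. Since $\operatorname{sym}Dg=Z\le0$, the function $e\cdot g$ is nonincreasing along every line with direction $e$. Hence $g\equiv0$, which settles (a). ∎

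*Proof of Proposition 4.4.* Choose a smooth 1-periodic function $\rho$ with
$$1\le\rho\le2,\qquad \rho'\ge-\tfrac12,\qquad \int_0^1\rho'^2\ge32.$$
A smoothed sawtooth that rises steeply by $1/4$ and then falls slowly has these properties. Let $\eta:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For a large integer $\omega$, define
$$F''(x)=\eta(x)\rho(\omega x)^{-2},\quad F'(0)=-2,\quad F(0)=0,\qquad g(x)=-\eta(x)\rho(\omega x).$$
Then $-3\le F'\le-1$. The model $dX=(F+\beta g)\,dt+\sigma\,dW$ satisfies **A1–A5** near $\theta_0=(0,1)$. Its invariant density at $\theta_0$ exceeds $1/4$ on $[-\frac12,\frac12]$.

Take $a=(1,-\omega/2)$, so that $\dot C=-\omega$. Below, $\rho$ and $\rho'$ are evaluated at $\omega x$, and $O(\cdot)$ denotes a bound uniform in $x$ as $\omega\to\infty$. We have
$$Z=-\omega(1+\eta\rho')+O(1),\qquad F'''=-2\omega\eta\rho^{-3}\rho'+O(1).$$
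By (3.4), the coefficient of $\nu$ in $24\,a\cdot G$ is
$$-\tfrac32gF'''-3F''Z+O(\eta)=\eta\big(3\omega\rho^{-2}+O(1)\big).$$
With $\tau=\eta\nu$, the part of $24\,a\cdot G$ that depends on $s$ is therefore
$$(2Z+gF)M^2+O(\omega)M+O(1)M\tau-\tau^2/\rho+\big(3\omega\rho^{-2}+O(1)\big)\tau .$$
For large $\omega$, we have $2Z+gF\le-\omega/2$. Maximizing over $M$ bounds the first three terms by $O(\omega)+O(\tau^2/\omega)$. Maximizing over $\tau$ then bounds the whole expression by $\frac94\omega^2+O(\omega)$.

In the part that does not depend on $s$, the term $4\dot C\mathcal LF'$ has mean zero. After integration by parts, the remaining terms have mean
$$\begin{aligned}\pi_{\theta_0}\big(\tfrac12gF''''+2g'F'''+3F''g''\big)+O(\omega)&=-\tfrac32\pi_{\theta_0}(g'F''')+O(\omega)\\&=-3\omega^2\pi_{\theta_0}\big(\eta^2\rho'^2\rho^{-3}\big)+O(\omega).\end{aligned}$$
The last average is at least $\frac14\cdot\frac18\cdot32=1$. Hence $24\,\mathcal S_{\theta_0}(a)\le-\frac34\omega^2+O(\omega)$, which is negative for large $\omega$. ∎

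## References

Aït-Sahalia, Y. and Mykland, P. A. (2004). Estimators of diffusions with randomly spaced discrete observations: a general theory. *Annals of Statistics* 32, 2186–2222.

Alamo, A. and Sanz-Serna, J. M. (2018). Word combinatorics for stochastic differential equations: splitting integrators. arXiv:1804.09974.

Beskos, A., Papaspiliopoulos, O. and Roberts, G. (2009). Monte Carlo maximum likelihood estimation for discretely observed diffusion processes. *Annals of Statistics* 37, 223–245.

Bibby, B. M. and Sørensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. *Bernoulli* 1, 17–39.

Blanes, S., Casas, F. and Murua, A. (2024). Splitting methods for differential equations. *Acta Numerica* 33. arXiv:2401.01722.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22, 1–21.

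Fang, B., Spanò, D. and Tamborrino, M. (2026). Splitting schemes and estimators for stochastic differential equations with Hölder multiplicative noise. arXiv:2605.16900.

Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 38, 711–737.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics* 8, S85–S118.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Jensen, M. F., Cornelius, J. R. and Ditlevsen, S. (2026). Choosing optimal Strang splitting estimators of nonlinear stochastic differential equation models. arXiv:2607.21006.

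Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scandinavian Journal of Statistics* 24, 211–229.

Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

Pilipovic, P., Samson, A. and Ditlevsen, S. (2024). Parameter estimation in nonlinear multivariate stochastic differential equations based on splitting schemes. *Annals of Statistics* 52, 842–867.

Pilipovic, P., Samson, A. and Ditlevsen, S. (2025). Strang splitting for parametric inference in second-order stochastic differential equations. *Stochastic Processes and their Applications* 187, 104650.

Pilipovic, P., Samson, A. and Ditlevsen, S. (2026). Strang splitting estimator for nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise. arXiv:2604.16645.

Uchida, M. and Yoshida, N. (2012). Adaptive estimation of an ergodic diffusion process based on sampled data. *Stochastic Processes and their Applications* 122, 2885–2924.
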